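\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Zi}{\mathbb{Z}[i]}
\newcommand{\Hi}{\mathscr{H}}
\newcommand{\uc}{\mathscr{C}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\rd}[1]{\lfloor #1\rceil}
\DeclareMathOperator{\dist}{dist}

\title{Short Exact SOHS Decompositions of Trigonometric Univariate Polynomials with a Bounded Number of Squares}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $f$ be a trigonometric univariate polynomial of degree $d$, non-negative on the unit circle, with Gaussian integer coefficients of bitsize $\tau$. Over the complex numbers, $f$ is a single Hermitian square. The exact decompositions of Magron, Safey El Din, Schweighofer and Vu, for positive $f$, have $d+2$ squares and coefficients of bitsize $\widetilde O(d^5(d+\tau))$.

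We prove that $f$ is a sum of an absolutely bounded number of Hermitian squares of polynomials of degree $O(d)$ with dyadic Gaussian coefficients. If $f$ is square-free, these coefficients have bitsize $O(\tau+\log d)$. For $\tau\ge 2\log d+8$, the size of this certificate is optimal up to a constant factor. For arbitrary $f$, possibly vanishing on the circle, the bitsize is $O(\tau+\min\{d,\sqrt{d\tau}\log d\})$.

The main step is an analogue of Lagrange's theorem: if the minimum of $f$ exceeds a fixed power of $2d$ times the square root of its mean, then $f$ is a sum of a bounded number of Hermitian squares over the Gaussian integers. We obtain it by a circle method which is uniform in the degree. The results are existence theorems. The certificates can be checked in quasi-linear time, but we give no polynomial time algorithm to find them.
\end{abstract}

\section{Introduction}

We write $\Zi$ for the ring of Gaussian integers, $\uc$ for the unit circle in $\C$, and $\log$ for the binary logarithm. For a Laurent polynomial $p=\sum_j p_jz^j$, we put $p^\star=\sum_j\bar p_jz^{-j}$. Let $\Hi_d$ be the real vector space of trigonometric polynomials
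\[
 f=f_0+\sum_{j=1}^d\bigl(f_jz^{-j}+\bar f_jz^j\bigr),\qquad f_0\in\R,\quad f_j\in\C,
\]
and let $\Hi_d(\Z)$ be the lattice of those with coefficients in $\Zi$. They take real values on $\uc$, with mean $f_0$. If $f_d\ne0$, then $f$ has degree $d$, and we call it \emph{square-free} when $z^df$ has no multiple complex root. The \emph{bitsize} of $f$ is the largest bitsize of the real and imaginary parts of its coefficients.

An identity $f=\sum_{j=1}^r s_js_j^\star$, with polynomials $s_j$, is a \emph{sum of Hermitian squares} (SOHS) decomposition. It certifies that $f\ge0$ on $\uc$. Conversely, by the Riesz--Fej\'er theorem \cite[Theorem 1.1]{Dum}, every non-negative $f\in\Hi_d$ equals $gg^\star$ for some $g\in\C[z]$ of degree at most $d$. This certificate has no more coefficients than $f$, but they are in general algebraic numbers of large degree.

Certified filter design calls for exact identities. For positive $f\in\Hi_d(\Z)$ of bitsize $\tau$, Magron, Safey El Din, Schweighofer and Vu \cite{MSSV} compute weighted decompositions with $d+2$ squares, whose coefficients are built from Gaussian rationals of bitsize $\widetilde O(d^5(d+\tau))$ and their moduli. We ask how much of the gap between this certificate and that of Riesz and Fej\'er is forced by exactness.

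\paragraph*{Our contribution.}
For square-free input, only constant factors and an additional $O(\log d)$ bits per coefficient need to be lost.

\begin{theorem}\label{thm:main}
There are absolute constants $r\le2^{15}$ and $C$ with the following property. Let $f\in\Hi_d(\Z)$ be non-negative on $\uc$, of degree $d\ge1$ and bitsize $\tau$. Put
\[
 \lambda=\begin{cases}\tau+\log 2d&\text{if $f$ is square-free},\\
 \tau+\min\{d,\sqrt{d\tau}\,\log 2d\}&\text{otherwise.}\end{cases}
\]
Then, for every integer $N\ge2^{C\lambda}$, there are $s_1,\dots,s_r\in\Zi[z]$ of degree at most $16d+C$ such that
\begin{equation}\label{eq:main}
 Nf=s_1s_1^\star+\dots+s_rs_r^\star .
\end{equation}
\end{theorem}

The constant terms in \eqref{eq:main} show that every coefficient of every $s_j$ has modulus at most $\sqrt{Nf_0}$. Taking for $N$ a power of $4$, we obtain an unweighted SOHS decomposition of $f$ with dyadic Gaussian coefficients of bitsize $O(\lambda)$. It occupies $O(d\lambda)$ bits. It is checked by $r$ polynomial multiplications, hence in $\widetilde O(d\lambda)$ bit operations.

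For square-free $f$ and $\tau\ge2\log d+8$, the size is $O(d\tau)$, and this cannot be improved. Indeed, take $f_d=1$, take the real and imaginary parts of $f_1,\dots,f_{d-1}$ in $[0,2^\tau/(8d)]$, and take $f_0\in[2^{\tau-1},2^\tau)$. Then $f$ is positive, and it is square-free for all but at most $2d$ values of $f_0$. This gives $2^{\Omega(d\tau)}$ pairwise non-proportional polynomials, and they need distinct certificates.

We deduce Theorem~\ref{thm:main} from a statement with no denominator and no square-freeness assumption.

\begin{theorem}\label{thm:lagrange}
There are absolute constants $r_0\le10045$ and $C_0$ such that every $f\in\Hi_d(\Z)$, $d\ge1$, with $f_0>0$ and
\[
 \min_{\uc}f\ \ge\ (2d)^{C_0}\sqrt{f_0}
\]
is a sum of $r_0$ Hermitian squares of polynomials in $\Zi[z]$ of degree at most $d+C_0$.
\end{theorem}

We have not tried to optimize the constants. As an application, we show in Section~\ref{sec:filter} that a fixed-point filter whose gain is bounded away from $1$ extends to an exactly lossless fixed-point filter bank with a bounded number of channels.

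\paragraph*{Related works.}
Exact decompositions have been studied from two sides. The perturbation-compensation method \cite{CHJL,MSS,MSSV} and the rounding-projection method \cite{PP} run in polynomial time on univariate input. They produce a number of squares which grows linearly with $d$. For positive real univariate polynomials, the best bounds that we know in the literature are those of Bender, Di Dio and Tsigaridas \cite{BDT}: $\widetilde O(d^3+d^2\tau)$ bit operations and bitsize $\widetilde O(d^2\tau)$. A related problem, in cyclotomic rings, is treated by Ducas, Galbraith, Prest and Yu \cite{DGPY}, with a number of squares that grows logarithmically.

On the other side, Landau \cite{Lan} proved that a non-negative polynomial in $\Q[x]$ is a sum of eight squares, and Pourchet \cite{Pou} that five suffice; see \cite{KMV} for algorithms. So it is classical that the number of squares can be bounded. These proofs go through the number fields defined by the factors of the input, and they do not give coefficients of size comparable to the input. What is new in Theorem~\ref{thm:main} is that the number of squares and the bitsize are small at the same time. Over $\Z[x]$, sums of squares have unbounded length \cite{CDLR}, so one should expect a largeness hypothesis in a statement such as Theorem~\ref{thm:lagrange}.

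Theorem~\ref{thm:lagrange} asks for an integer solution of $2d+1$ quadratic equations in $O(d)$ unknowns. The theorems of Birch \cite{Bir} and Rydin Myerson \cite{RM} do not apply. They concern a fixed system, and they need every linear combination of the forms to have large rank, whereas evaluation at a point of $\uc$ gives a form of rank at most $2r_0$. We borrow Weyl differencing from the circle method, and Lemma~\ref{lm:shrink} is an elementary substitute for Davenport's shrinking lemma \cite{Dav}. Existence proofs by Fourier analysis in growing dimension appear in \cite{KLP}. Our main new tool is Proposition~\ref{prop:count}, which counts the exceptional frequencies with no loss depending on the degree.

\section{Auxiliary results}\label{sec:aux}

We write $\|p\|$ for the sum of the moduli of the coefficients of $p$, so that $\|pq\|\le\|p\|\|q\|$, and $|\cdot|_2$ for the Euclidean norm. We denote by $\rd p$ the result of rounding the coefficients of $p$ to nearest Gaussian integers, done symmetrically if $p=p^\star$. A subscript such as in $\C[z]_{<n}$ bounds the degree.

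We first recall Sylvester's lemma. Polynomials with prescribed degree bounds are called \emph{coprime as forms} if their homogenizations to these degrees have no common zero on the projective line.

\begin{lemma}\label{lm:sylv}
Let $p\in\C[z]_{\le a}$ and $q\in\C[z]_{\le b}$ be coprime as forms, and let $W\ge a+b$. The map $(x,y)\mapsto px+qy$ sends $\C[z]_{<W-a}\times\C[z]_{<W-b}$ onto $\C[z]_{<W}$. Its kernel consists of the pairs $(qt,-pt)$ with $t\in\C[z]_{<W-a-b}$.
\end{lemma}

The next inequality is a special case of \cite[Lemma 1.5]{Ban}.

\begin{lemma}\label{lm:ban}
For a Euclidean lattice $\Lambda$ of rank $\nu$, the vectors with $|x|_2>\sqrt\nu$ contribute at most a fraction $2^{-\nu}$ of the sum $\sum_{x\in\Lambda}e^{-\pi|x|_2^2}$.
\end{lemma}

We also need to count Hankel matrices modulo $1$ having a small image. Over a finite field, exact formulas are known \cite{Day}.

\begin{lemma}\label{lm:hankel}
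Let $m,\Delta\ge1$. There are at most $\Delta^{14}$ sequences $(\gamma_0,\dots,\gamma_{4m-1})$ in $\R/\Z$ for which the image $I(\gamma)$ of
\[
 \Z^{3m}\to(\R/\Z)^{m+1},\qquad b\mapsto\Bigl(\sum_{0\le a<3m}b_a\gamma_{a+j}\Bigr)_{0\le j\le m}
\]
has at most $\Delta$ elements.
\end{lemma}

\begin{proof}
Let $p$ be a prime. We claim that at most $p^{6\rho}$ Hankel matrices over $\mathbb F_p$ with $m+1$ rows and $3m$ columns have rank at most $\rho$. This is clear if $\rho=0$ or $\rho>m$. Otherwise, numbering the rows from $0$, some row $t\le\rho$ is a combination of the earlier ones. This combination and the first $t$ terms of the sequence determine its first $3m$ terms, which leaves at most $\sum_{t\le\rho}p^{2t}\le p^{3\rho}$ choices for them. The same holds for the last $3m$ terms, and the claim follows.

Suppose now that $|I(\gamma)|=p^e$. Let $\rho_j$ be the minimal number of generators of $p^jI(\gamma)=I(p^j\gamma)$. The $\rho_j$ form a partition of $e$, so there are at most $2^e\le p^e$ choices for them. Fix one. We have $p^e\gamma=0$. Given $p^{j+1}\gamma$, two candidates for $p^j\gamma$ differ by a $p$-torsion sequence whose image lies in an abelian group with $2\rho_j$ generators. By the claim there are at most $p^{12\rho_j}$ candidates. In total there are at most $p^{13e}$ sequences.

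By primary decomposition, at most $t^{13}$ sequences satisfy $|I(\gamma)|=t$. It remains to sum over $t\le\Delta$.
\end{proof}

The last lemma deals with multiple roots. Bounds of this kind go back to Mignotte \cite{Mig}.

\begin{lemma}\label{lm:height}
Let $f$ and $\lambda$ be as in Theorem~\ref{thm:main}. Then $f=hh^\star\tilde f$, where $h\in\Zi[z]$ and $\tilde f\in\Hi_{d-\deg h}(\Z)$ is square-free, non-negative on $\uc$, and of bitsize $O(\lambda)$.
\end{lemma}

\begin{proof}
If $f$ is square-free, take $h=1$. In general, consider the non-constant irreducible factors $p$ of $z^df$ in $\Zi[z]$. If $p$ and $p^\star$ are not associate in $\Zi[z,z^{-1}]$, they have the same multiplicity $e$, and we put the $e$-th power of one of them in $h$. If they are associate, we put $p^{\lfloor e/2\rfloor}$ in $h$. Only the bitsize remains to be estimated.

Let $\nu\le2d$ be twice the degree of $\tilde f$, and let $P=z^{\nu/2}\tilde f$. Its Mahler measure $\mathfrak m$ is at most that of $z^df$, so $\mathfrak m\le\|f\|$. The inequality $\|P\|\le2^\nu\mathfrak m$ gives the bound $\tau+O(d)$, and settles the case $\nu=0$.

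For $\nu>0$, $\zeta\in\uc$ and $t\ge1$, form the square matrix with rows indexed by $0\le a<\nu+t$ whose columns are $(\xi^a)_a$, for the roots $\xi$ of $P$, and $(\binom aj\zeta^{a-j})_a$, for $0\le j<t$. The confluent Vandermonde formula and Hadamard's inequality give
\[
 |\mathrm{Disc}(P)|^{1/2}\,|P(\zeta)|^t\le\mathfrak m^{\nu+t-1}(\nu+t)^{(\nu+t^2)/2}.
\]
The discriminant is a non-zero Gaussian integer. With $t=\min\{d,\lceil\sqrt{d\tau}\rceil\}$, we obtain $\log|P(\zeta)|\le O(\tau+\sqrt{d\tau}\log2d)$. The coefficients of $P$ are bounded by its maximum modulus on $\uc$.
\end{proof}

\section{Counting based on Sylvester matrices}\label{sec:count}

\subsection{Description}

In this section $n=2m$ is a positive even integer, and $T,U$ are integers with $T\ge n^{10}$ and $1\le U\le T^6$. We fix $\varphi_1,\varphi_2\in\Zi[z]_{\le n}$ such that
\begin{equation}\label{eq:phi}
 \|\varphi_1-U\|\le U/100,\qquad\|\varphi_2-Uz^n\|\le U/100 .
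\end{equation}
The $2n$ polynomials $z^j\varphi_1/U$ and $z^j\varphi_2/U$, $0\le j<n$, are within $1/100$ of the monomials $1,\dots,z^{2n-1}$. Hence they form a basis of $\C[z]_{<2n}$, in which every monomial has coordinates of $\ell^1$-norm at most $2$. In particular, $\varphi_1$ and $\varphi_2$ are coprime as forms.

A $\C$-linear functional on a space $\C[z]_{<W}$ is \emph{integral} if it takes values in $\Zi$ on the monomials. Let $G$ be the group of functionals $\alpha$ on $\C[z]_{<2n}$ such that
\[
 \alpha(z^j\varphi_1)\in\Zi,\quad\alpha(z^j\varphi_2)\in\Zi\qquad(0\le j<n),
\]
taken modulo the integral ones. Its order is the squared modulus of the Sylvester determinant, so $|G|\le(2U)^{4n}\le T^{28n}$.

For $\alpha\in G$ and $b\in\Zi[z]_{\le\ell}$, where $0\le\ell\le n$, put
\[
 \delta_\ell(b,\alpha)=\max_{0\le j<2n-\ell}\dist\bigl(\alpha(z^jb),\Zi\bigr).
\]
This quantity is even and subadditive in each argument. Let $\B_\ell(R)$ be the set of $b\in\Zi[z]_{\le\ell}$ whose coefficients have real and imaginary parts in $[0,R)$. The \emph{complexity} $\kappa(\alpha)$ is the least number of classes in a partition of $\B_n(T^4)$ such that $\delta_n(b-b',\alpha)\le T^{-4}$ whenever $b$ and $b'$ are in the same class.

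\begin{proposition}\label{prop:count}
For every integer $K\ge1$, at most $K^{5000}$ elements $\alpha\in G$ satisfy $\kappa(\alpha)\le K$.
\end{proposition}

The bound depends neither on $n$ nor on $T$. To prove it, we find a polynomial $c$ of low degree which nearly annihilates $\alpha$. The error turns out to take few values. Two functionals with the same $c$ and the same error then differ by a sequence to which Lemma~\ref{lm:hankel} applies.

\subsection{Proof of Proposition~\ref{prop:count}}

\begin{lemma}\label{lm:shrink}
Let $\kappa(\alpha)\le K$ and $0\le\ell\le n$. Then $\B_\ell(T)$ has a partition into at most $K^4$ classes, within which $\delta_\ell(b-b',\alpha)\le T^{-7}$.
\end{lemma}

\begin{proof}
Sort $b\in\B_\ell(T)$ according to the classes in $\B_n(T^4)$ of $b$, $T^3b$, $z^{n-\ell}b$ and $T^3z^{n-\ell}b$. Let $b,b'$ be sorted together, and let $x=\alpha(z^j(b-b'))$ with $0\le j<2n-\ell$. Since $j$ or $j-(n-\ell)$ lies in $[0,n)$, both $x$ and $T^3x$ are within $T^{-4}$ of $\Zi$. Write $x\equiv y\pmod{\Zi}$ with $|y|\le T^{-4}$. As $|T^3y|<1/2$, we have $T^3|y|=\dist(T^3x,\Zi)\le T^{-4}$.
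\end{proof}

Suppose that $\delta_\ell(b,\alpha)\le2T^{-7}$. The functional $p\mapsto\alpha(bp)$ on $\C[z]_{<2n-\ell}$ is then congruent, modulo integral functionals, to a unique $\varepsilon$ whose values on monomials have modulus at most $\delta_\ell(b,\alpha)$. We call $\varepsilon$ the \emph{remainder} of $(b,\alpha)$. It satisfies
\begin{equation}\label{eq:kill}
 \varepsilon(z^j\varphi_1)=\varepsilon(z^j\varphi_2)=0\qquad(0\le j<n-\ell).
\end{equation}
Indeed, these values lie in $\Zi$ because $\deg(z^jb)<n$, and their modulus is at most $2T^{-7}\cdot2T^6<1$.

\begin{lemma}\label{lm:rem}
For fixed $0\le\ell\le n$, the pairs $(b,\alpha)$ with $\delta_\ell(b,\alpha)\le T^{-7}$ have at most $T^{12\ell}$ distinct remainders. For $\ell=0$ the remainder is zero.
\end{lemma}

\begin{proof}
We use the rows of the B\'ezout matrix. For $1\le t\le\ell$, write $\varphi_1=l_1+z^th_1$ and $\varphi_2=l_2+z^th_2$, with $\deg l_1,\deg l_2<t$. Put $w_t=l_1h_2-l_2h_1$, which has degree less than $n$. Then
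\[
 w_t=h_2\varphi_1-h_1\varphi_2,\qquad z^tw_t=l_1\varphi_2-l_2\varphi_1 .
\]
By the first identity when $a<t$, and the second when $a\ge t$, we have $z^aw_t\in\varphi_1\Zi[z]_{<n}+\varphi_2\Zi[z]_{<n}$ for $0\le a\le\ell$. Therefore $\varepsilon(w_t)\in\Zi$.

By \eqref{eq:phi}, $\|w_t-U^2z^{n-t}\|\le U^2/2$. It follows that $|\varepsilon(w_t)|\le2T^5$, which leaves at most $T^{12}$ values for each $t$. It also follows that the $w_t/U^2$, together with the $z^j\varphi_1/U$ and $z^j\varphi_2/U$ for $j<n-\ell$, are within $1/2$ of the monomials $1,\dots,z^{2n-\ell-1}$. So they form a basis of $\C[z]_{<2n-\ell}$. By \eqref{eq:kill}, the $\ell$ values $\varepsilon(w_t)$ determine $\varepsilon$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:count}]
If $\kappa(\alpha)=1$, then $\delta_0(1,\alpha)\le T^{-7}$ by Lemma~\ref{lm:shrink}, and $\alpha=0$ by Lemma~\ref{lm:rem}. Let $K\ge2$, and define the integer $\ell\ge0$ by $T^{2\ell}\le K^4<T^{2\ell+2}$. If $\ell>m$, then $|G|\le T^{28n}\le K^{112}$ and we are done. We assume that $\ell\le m$.

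\emph{Step 1: types.} Fix $K^4+1$ elements of $\B_\ell(T)$. If $\kappa(\alpha)\le K$, then by Lemma~\ref{lm:shrink} two of them have a difference $c\ne0$ with $\delta_\ell(c,\alpha)\le T^{-7}$. Choose such a $c$. The \emph{type} of $\alpha$ consists of $c$ and the remainder of $(c,\alpha)$. Fixing one sign for each difference, we obtain at most $K^8T^{12\ell}\le K^{32}$ types.

Let $\alpha,\alpha'$ have complexity at most $K$ and the same type, and put $\beta=\alpha-\alpha'\in G$. Then
\begin{equation}\label{eq:c}
 \beta(z^jc)\in\Zi\qquad(0\le j<2n-\ell).
\end{equation}
Some linear combination of $\varphi_1$ and $\varphi_2$ is coprime to $c$ as a form. By Lemma~\ref{lm:sylv}, for $W\ge3m$, the space $\C[z]_{<W}$ is thus spanned by
\begin{equation}\label{eq:span}
 z^jc\quad(0\le j<W-\ell),\qquad z^j\varphi_1,\ z^j\varphi_2\quad(0\le j<W-n).
\end{equation}
All these polynomials have norm at most $2T^6$.

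\emph{Step 2: approximate relations are exact.} Apply Lemma~\ref{lm:shrink} to $\alpha$ and $\alpha'$. We get a partition of $\B_{m-1}(T)$ into at most $K^8$ classes, within which $\delta_{m-1}(b-b',\beta)\le2T^{-7}$. The remainder $\varepsilon$ of $(b-b',\beta)$ is defined on $\C[z]_{<3m+1}$. By \eqref{eq:c}, the numbers $\varepsilon(z^jc)$, $0\le j\le3m-\ell$, are Gaussian integers. They have modulus less than $1$, so they vanish. Together with \eqref{eq:kill}, this shows that $\varepsilon$ vanishes on \eqref{eq:span} for $W=3m+1$, whence $\varepsilon=0$. Consequently $(\beta(z^jb))_{0\le j\le3m}$ takes at most $K^8$ values modulo $\Zi$, as $b$ runs over $\B_{m-1}(T)$.

\emph{Step 3: the image is small.} Consider the homomorphism
\[
 \Phi:\Zi[z]_{<3m}\to(\C/\Zi)^{m+1},\qquad b\mapsto(\beta(z^jb))_{0\le j\le m}.
\]
By \eqref{eq:c} and the definition of $G$, its kernel contains the polynomials \eqref{eq:span} for $W=3m$, and their multiples by $i$. So it contains $6m$ vectors of norm at most $2T^6$ which are independent over $\R$. Every class modulo the kernel therefore has a representative with real coordinates in $[-6mT^6,6mT^6]$. After a translation, we see that $\B_{3m-1}(T^7)$ meets every class.

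An element of this box can be written as
\[
 \sum_{a\in\{0,m,2m\}}\ \sum_{e=0}^6T^ez^a\,b_{a,e},\qquad b_{a,e}\in\B_{m-1}(T).
\]
By Step 2, the image of $\Phi$ has at most $(K^8)^{21}=K^{168}$ elements. We restrict $\Phi$ to real $b$, and apply Lemma~\ref{lm:hankel} to the real and imaginary parts of $(\beta(z^j))_{0\le j<4m}$. This leaves at most $K^{168\cdot28}=K^{4704}$ possibilities for $\beta$. Each type thus contains at most $K^{4704}$ elements, and the total is at most $K^{4736}$.
\end{proof}

\section{Decomposition based on the circle method}\label{sec:circle}

\subsection{Description}

We fix $k=5021$. For a Laurent polynomial $p$, let $[p]\in\C^n=\R^{2n}$ be the vector of its coefficients of $z,\dots,z^n$. We prescribe these coefficients only, since the constant term can be corrected with Lagrange's four-square theorem.

\begin{proposition}\label{prop:core}
There is an absolute constant $n_0$ such that the following holds for even $n\ge n_0$ and integers $T\ge n^{10}$. For every $y_0\in\Zi^n$ with coordinates of modulus at most $T^{10}$, there is a sum $P$ of $2k$ Hermitian squares of elements of $\Zi[z]_{\le n}$ with $[P]=y_0$ and with constant term at most $8kn^8T^{10}$.
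\end{proposition}

Set
\[
 M=T^5,\qquad A=n^4M,\qquad\sigma=\sqrt k\,AM,\qquad D=2k(n+1).
\]
We identify tuples $v=(v_1,\dots,v_k)$ of elements of $\Zi[z]_{\le n}$ with points of $\Z^D$, and we put
\[
 Q(v)=\sum_{j=1}^k\bigl[(A+v_j)(A+v_j)^\star\bigr]=A\,S(v)+q(v),\qquad
 S(v)=\sum_{j=1}^k[v_j],\quad q(v)=\sum_{j=1}^k[v_jv_j^\star].
\]
The linear map $S$ satisfies $SS^{\mathsf T}=kI$, and $|q(v)|_2\le\sqrt n\,|v|_2^2$. We compare the following two functions on $\Z^{2n}$:
\[
 F(y)=M^{-D}\sum_{\substack{|v|_2\le nM\\Q(v)=y}}e^{-\pi|v|_2^2/M^2},\qquad
 \gamma(y)=\sigma^{-2n}e^{-\pi|y|_2^2/\sigma^2}.
\]
The linear term $AS(v)$ dominates, so $F$ resembles $\gamma$ on a large scale. However, this term only takes values divisible by $A$. We must show that the quadratic term spreads the mass evenly over the whole lattice.

\subsection{Proof of Theorem~\ref{thm:lagrange}}

Below, $o(1)$ refers to $n\to\infty$, uniformly in $T\ge n^{10}$. Put $\Gamma=\int_{\R^{2n}}\gamma^2=(2\sigma^2)^{-n}$.

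We use the following consequence of Poisson summation. If $\mathfrak q$ is a positive definite quadratic form in $O(n)$ variables with $\mathfrak q(x)\le2|x|_2^2/M^2$, then the sum of $e^{-\pi\mathfrak q}$ over any translate of the integer lattice is $1+o(1)$ times its integral. Indeed, the relative error is at most $\sum_{\mu\ne0}e^{-\pi M^2|\mu|_2^2/2}$. In particular,
\begin{equation}\label{eq:gg}
 \sum_y\gamma(y)\gamma(y_0-y)=(1+o(1))\,\Gamma\qquad\text{if }|y_0|_2\le\sqrt n\,M^2 .
\end{equation}

\begin{lemma}\label{lm:cross}
We have $\sum_yF(y)\gamma(y)=(1+o(1))\Gamma$.
\end{lemma}

\begin{proof}
If $|v|_2\le nM$, then $|AS(v)|_2\le n\sigma$ and $|q(v)|_2\le n^{-3/2}\sigma$. Hence $\gamma(Q(v))=(1+o(1))\gamma(AS(v))$. Next, consider the complete sum
\[
 M^{-D}\sum_{v\in\Z^D}e^{-\pi|v|_2^2/M^2}\gamma(AS(v)).
\]
Its terms with $|v|_2>nM$ contribute at most $(1+o(1))e^{-\pi n^2/2}2^{D/2}\sigma^{-2n}=o(\Gamma)$. The complete sum is $1+o(1)$ times the corresponding integral. This integral equals $\Gamma$, because $AS$ maps the density $M^{-D}e^{-\pi|v|_2^2/M^2}$ to the density $\gamma$.
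\end{proof}

\begin{lemma}\label{lm:mean}
We have $\sum_yF(y)^2\le(1+10^{-5}+o(1))\Gamma$.
\end{lemma}

\begin{proof}
\emph{Step 1: differencing.} The left-hand side is a sum over pairs $v,v'$ with $Q(v)=Q(v')$. Put $w=v+v'$, $x=(v-v')/2$, $U=2A$ and $u_j=U+w_j$. Then $|w|_2\le2nM$, $x\in\Z^D-w/2$, and
\[
 |v|_2^2+|v'|_2^2=\tfrac12|w|_2^2+2|x|_2^2,\qquad
 Q(v)-Q(v')=Lx:=\sum_{j=1}^k[u_jx_j^\star+u_j^\star x_j].
\]
Here $L$ is an integer matrix of size $2n\times D$ which depends on $w$, and $Lx\in\Z^{2n}$ for all $x\in\Z^D-w/2$. Since $\|w_j\|=O(n^{3/2}M)$, the operator norm of $L-US$ is $O(n^{-5/2}U)$. Hence $L$ has rank $2n$, and $\det(LL^{\mathsf T})^{1/2}=(1+o(1))(4kA^2)^n$.

For fixed $w$, we detect the condition $Lx=0$ by integrating $e^{2\pi i\,\theta\cdot Lx}$, and we apply Poisson summation in $x$. This gives
\begin{align*}
 \sum_{\substack{x\in\Z^D-w/2\\Lx=0}}e^{-2\pi|x|_2^2/M^2}
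 &\le\Bigl(\frac M{\sqrt2}\Bigr)^{D}\int_{[0,1]^{2n}}\sum_{\mu\in\Z^D}e^{-\pi M^2|L^{\mathsf T}\theta-\mu|_2^2/2}\,d\theta\\
 &=\Bigl(\frac M{\sqrt2}\Bigr)^{D-2n}\frac{\Theta(w)}{\det(LL^{\mathsf T})^{1/2}},
\end{align*}
where
\[
 \Theta(w)=\sum_{\mu\in\Z^D/L^{\mathsf T}\Z^{2n}}e^{-\pi M^2\dist(\mu,L^{\mathsf T}\R^{2n})^2/2}.
\]
Let $\omega(p)=(2M^2)^{-(n+1)}e^{-\pi|p|_2^2/(2M^2)}$. This is a measure on $\Zi[z]_{\le n}$ of total mass $1+o(1)$. As $(M^2/2)^{-n}(4kA^2)^{-n}=\Gamma$, we have shown that
\begin{equation}\label{eq:theta}
 \sum_yF(y)^2\le(1+o(1))\,\Gamma\sum_{|w|_2\le2nM}\omega(w_1)\cdots\omega(w_k)\,\Theta(w).
\end{equation}

The orthogonal projection onto $\ker L$ maps $\Z^D/L^{\mathsf T}\Z^{2n}$ onto a lattice of rank $D-2n$, with finite fibres of equal size. Put $\eta=\sqrt{2D}/M$, and call a class $\mu$ \emph{close} if $\dist(\mu,L^{\mathsf T}\R^{2n})\le\eta$. By Lemma~\ref{lm:ban}, $\Theta(w)$ is at most $1+o(1)$ times the number of close classes.

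\emph{Step 2: close classes give elements of $G$.} For large $n$ we have $U\le T^6$ and $\|w_j\|\le U/100$. So Section~\ref{sec:count} applies to $\varphi_1=u_1$ and $\varphi_2=z^nu_1^\star$. The resulting group $G$ depends on $w_1$ only. We claim that the close classes inject into
\begin{equation}\label{eq:set}
 \bigl\{\alpha\in G:\ \delta_n(u_j,\alpha)\le T^{-4}/4\ \text{ for }2\le j\le k\bigr\}.
\end{equation}

For $\theta\in\C^n$, define a functional $\alpha_\theta$ on $\C[z]_{\le2n}$ by $\alpha_\theta(z^n)=0$, $\alpha_\theta(z^{n-a})=\theta_a$ and $\alpha_\theta(z^{n+a})=\bar\theta_a$, for $1\le a\le n$. Then $\alpha_\theta(z^np^\star)=\overline{\alpha_\theta(z^np)}$, and $\theta\cdot[p]=\frac12\alpha_\theta(z^np)$ for $p\in\Hi_n$. It follows that
\[
 \theta\cdot Lx=\operatorname{Re}\sum_{j=1}^k\alpha_\theta(z^nu_jx_j^\star).
\]
Thus the complex coordinates of $L^{\mathsf T}\theta$ are the numbers $\alpha_\theta(z^au_j)$, for $1\le j\le k$ and $0\le a\le n$. We index the coordinates $\mu_{j,a}\in\Zi$ of $\mu$ accordingly.

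For each close class, choose a representative $\mu$ and a vector $\theta$ with $|L^{\mathsf T}\theta-\mu|_2\le\eta$. Define a functional $\alpha$ on $\C[z]_{<2n}$ by
\[
 \alpha(z^a\varphi_1)=\mu_{1,a},\qquad\alpha(z^a\varphi_2)=\bar\mu_{1,n-a}\qquad(0\le a<n).
\]
It represents an element of $G$. Since $\alpha_\theta(z^a\varphi_2)=\overline{\alpha_\theta(z^{n-a}u_1)}$, the functionals $\alpha$ and $\alpha_\theta$ differ by at most $\eta$ on these $2n$ polynomials. Hence they differ by at most $2\eta/U$ on each monomial. As $\|u_j\|\le1.01\,U$, we get $\delta_n(u_j,\alpha)\le4\eta\le T^{-4}/4$ for large $n$.

Suppose that $(\mu,\theta)$ and $(\mu',\theta')$ give the same element of $G$. Then there is $\theta^\circ\in\Zi^n$ such that all coordinates of $\theta-\theta'-\theta^\circ$ have modulus at most $4\eta/U$. The integer vector $\mu-\mu'-L^{\mathsf T}\theta^\circ$ has coordinates of modulus at most $7\eta<1$, so it is zero. This proves the claim.

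\emph{Step 3: averaging.} Fix $w_1$ and $\alpha\in G$, and let
\[
 X=\{p\in\Zi[z]_{\le n}:\ |p|_2\le2nM,\ \delta_n(U+p,\alpha)\le T^{-4}/4\}.
\]
Take a maximal set $Y\subset\B_n(T^4)$ whose distinct elements satisfy $\delta_n(b-b',\alpha)>T^{-4}/2$. By maximality, the balls of radius $T^{-4}/2$ around its elements cover $\B_n(T^4)$, so $|Y|\ge\kappa(\alpha)$. The translates $X+b$, $b\in Y$, are disjoint. For $p\in X$ and $b\in Y$ we have
\[
 \omega(p+b)/\omega(p)\ge e^{-O(n^{3/2}/T)}=1-o(1).
\]
Therefore $\omega(X)\le(1+o(1))/\kappa(\alpha)$.

We now sum the cardinality of \eqref{eq:set} over $w_2,\dots,w_k$, with the weights $\omega$. By Proposition~\ref{prop:count}, the result is at most $1+o(1)$ times
\[
 \sum_{\alpha\in G}\kappa(\alpha)^{-(k-1)}\le1+\sum_{K\ge2}K^{-20}\le1+10^{-5}.
\]
Summing over $w_1$ in \eqref{eq:theta} ends the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:core}]
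By \eqref{eq:gg} with $y_0=0$, and Lemmas~\ref{lm:cross} and~\ref{lm:mean}, we have $\sum_y(F(y)-\gamma(y))^2\le10^{-4}\,\Gamma$ for large $n$. The given $y_0$ satisfies $|y_0|_2\le\sqrt n\,M^2$. So \eqref{eq:gg} and the Cauchy--Schwarz inequality yield
\[
 \sum_yF(y)F(y_0-y)\ge\bigl(1-2\cdot10^{-2}-10^{-4}-o(1)\bigr)\Gamma>0 .
\]
Hence $y_0=Q(v)+Q(v')$ with $|v|_2,|v'|_2\le nM$. We take the Hermitian squares of the $A+v_j$ and the $A+v'_j$. Their sum has constant term at most $2k(A+nM)^2\le8kA^2=8kn^8T^{10}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lagrange}]
Let $c=\lfloor\min_\uc f\rfloor$, write $f-c=gg^\star$ with $g\in\C[z]_{\le d}$, and put $s=\rd g$. We have $|g|_2\le\sqrt{f_0}$ and $|g-s|_2\le\sqrt{d+1}$. So the coefficients of
\[
 E=f-c-ss^\star=(g-s)g^\star+s(g-s)^\star\in\Hi_d(\Z)
\]
have modulus at most $B=3(d+1)\sqrt{f_0}$.

Let $n$ be the least even integer with $n\ge\max\{d,n_0\}$. Let $T$ be the least integer with $T\ge n^{10}$ and $T^{10}\ge B$, so that $T^{10}\le n^{100}+2^{10}B$. Proposition~\ref{prop:core} provides $P$ with $[P]=[E]$. Then $f-ss^\star-P$ is an integer constant, at least
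\[
 c-B-8kn^8\bigl(n^{100}+2^{10}B\bigr).
\]
This is non-negative if $C_0$ is large enough. By Lagrange's theorem, the constant is a sum of two Hermitian squares of Gaussian integers. We have used $2k+3=10045$ squares.
\end{proof}

\section{Decomposition based on perturbation and compensation}\label{sec:pert}

\subsection{Description}

The perturbation-compensation algorithms of \cite{MSSV} subtract from $f$ a constant smaller than its minimum. That minimum may be exponentially small in $d\tau$, and the precision has to follow it. We subtract instead a sum of three squares which is small wherever $f$ is. Two of them are $f^2$ and $\dot f^2$, where $\dot f=izf'(z)\in\Hi_d(\Z)$ is the derivative along $\uc$. The third is $b^2$, where $b$ is both a small real combination of $f^2$ and $\dot f^2$, and congruent to $1$ modulo integer combinations of them. We arrive at an identity
\begin{equation}\label{eq:ident}
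 Nf=ss^\star+f^2\,(c+w_1)+\dot f^2\,(c+w_2)+b^2\,(c+E),
\end{equation}
in which the integer $c$ is much larger than the trigonometric polynomials $w_1$, $w_2$ and $E$. Theorem~\ref{thm:lagrange} then applies to the three cofactors.

\subsection{Proof of Theorem~\ref{thm:main}}

By Lemma~\ref{lm:height}, it suffices to treat square-free $f$: we decompose $N\tilde f$, by Lagrange's theorem if $\tilde f$ is constant, and multiply every $s_j$ by $h$. So let $f$ be square-free. We write $X\lesssim Y$ for $X\le2^{O(\tau+\log2d)}\,Y$.

Put $p=f^2$ and $q=\dot f^2$, both in $\Hi_{2d}(\Z)$. The polynomials $z^{2d}p$ and $z^{2d}q$ are coprime as forms of degree $4d$. Lemma~\ref{lm:sylv}, followed by the projection $x\mapsto(x+x^\star)/2$, shows that for $e\ge4d$ the map
\begin{equation}\label{eq:bez}
 \Hi_{e-2d}\times\Hi_{e-2d}\to\Hi_e,\qquad(x,y)\mapsto px+qy
\end{equation}
is onto. Its kernel is $\{(qt,-pt):t\in\Hi_{e-4d}\}$.

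\emph{Step 1: perturbation.} Write $1=px+qy$ with $x,y\in\Hi_{2d}$, and put
\begin{equation}\label{eq:b}
 b=1-p\rd x-q\rd y=p\,(x-\rd x)+q\,(y-\rd y)\in\Hi_{4d}(\Z).
\end{equation}
The second expression shows that $\|b\|\lesssim1$, and that $|b|\lesssim p+q$ on $\uc$. On $\uc$ we also have $p\le\|f\|f$ and $q\le2d^2\|f\|f$. The latter is the inequality $\phi'^2\le2\phi\sup|\phi''|$, valid for non-negative functions on $\R$, applied to $\phi(t)=f(e^{it})$. Hence there is a positive integer $H\lesssim1$ such that
\[
 p+q+b^2\le Hf\quad\text{on }\uc .
\]
Let $c=\lfloor N/H\rfloor$. By the Riesz--Fej\'er theorem, $Nf-c(p+q+b^2)=gg^\star$ with $g\in\C[z]_{\le8d}$. Write $z^{-4d}g=g_1+ig_2$ with $g_1,g_2\in\Hi_{4d}$. Then $gg^\star=g_1^2+g_2^2$, and $\|g_j\|\lesssim\sqrt N$.

\emph{Step 2: rounding.} For $j=1,2$, write $g_j=px_j+qy_j$ with $x_j,y_j\in\Hi_{2d}$, and put $\hat g_j=p\rd{x_j}+q\rd{y_j}\in\Hi_{4d}(\Z)$. Then $\|g_j-\hat g_j\|\lesssim1$. Let $s=z^{4d}(\hat g_1+i\hat g_2)\in\Zi[z]_{\le8d}$, and
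\[
 E=Nf-c(p+q+b^2)-ss^\star=\sum_{j=1}^2(g_j-\hat g_j)(g_j+\hat g_j).
\]
The first expression shows that $E\in\Hi_{8d}(\Z)$. The second shows that $E=pa_1+qa_2$, where
\[
 a_1=\sum_{j=1}^2(x_j-\rd{x_j})(g_j+\hat g_j),\qquad a_2=\sum_{j=1}^2(y_j-\rd{y_j})(g_j+\hat g_j)
\]
lie in $\Hi_{6d}$. Moreover $\|a_1\|,\|a_2\|,\|E\|\lesssim\sqrt N$.

\emph{Step 3: compensation.} The polynomial $E(1-b^2)$ has two preimages under \eqref{eq:bez}, with $e=16d$. One is small, namely $(1-b^2)\cdot(a_1,a_2)$. By \eqref{eq:b}, another one has Gaussian integer coefficients, namely $E(1+b)\cdot(\rd x,\rd y)$. The second minus the first equals $(qt,-pt)$ for some $t\in\Hi_{12d}$. Put
\begin{align*}
 w_1&=E(1+b)\rd x-q\rd t=(1-b^2)a_1+q\,(t-\rd t),\\
 w_2&=E(1+b)\rd y+p\rd t=(1-b^2)a_2-p\,(t-\rd t).
\end{align*}
Then $w_1,w_2\in\Hi_{14d}(\Z)$, their norms are $\lesssim\sqrt N$, and $E=pw_1+qw_2+b^2E$. This proves \eqref{eq:ident}.

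\emph{Step 4: conclusion.} Let $N\ge2^{C(\tau+\log2d)}$, with $C$ large enough. Then $c\ge N/(2H)$, the norms of $w_1$, $w_2$ and $E$ are at most $c/2$, and $c\ge8(28d)^{2C_0}$. Each of the three cofactors in \eqref{eq:ident} lies in $\Hi_{14d}(\Z)$, has mean at most $2c$, and has minimum at least $c/2\ge(28d)^{C_0}\sqrt{2c}$. By Theorem~\ref{thm:lagrange}, each is a sum of $r_0$ Hermitian squares over $\Zi$. The degrees are at most $14d+C_0$ for the first two cofactors, and $8d+C_0$ for the third, which lies in $\Hi_{8d}(\Z)$.

Finally, $f^2$, $\dot f^2$ and $b^2$ are the Hermitian squares of $z^df$, $z^d\dot f$ and $z^{4d}b$, whose degrees are at most $2d$, $2d$ and $8d$. We obtain \eqref{eq:main} with $r=1+3r_0\le30136$ and degrees at most $16d+C_0$. \qed

\section{Completion of a fixed-point FIR filter}\label{sec:filter}

Finite impulse response (FIR) filters $h_0,\dots,h_t\in\C[z]$ are \emph{power complementary} if $\sum_jh_jh_j^\star=1$. The filter bank which they form then preserves the energy of every signal. Over $\C$, a filter of gain at most $1$ has a single complement, but rounding this complement destroys the identity. Theorem~\ref{thm:main} gives an exact identity in fixed-point arithmetic.

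\begin{corollary}
Let $d,b\ge1$ be integers, and let $h\in2^{-b}\Zi[z]$ have degree at most $d$ and satisfy $|h|^2\le1-2^{-b}$ on $\uc$. Then there are $b'=O(b+\log2d)$ and $h_1,\dots,h_{r+2}\in2^{-b'}\Zi[z]$, of degree at most $16d+C$, such that $h,h_1,\dots,h_{r+2}$ are power complementary.
\end{corollary}

\begin{proof}
Let $a=b+\lceil\log2d\rceil$ and $f=4^a(1-hh^\star)\in\Hi_d(\Z)$, so that $2d\le f\le4^a$ on $\uc$. If $f$ is constant, Lagrange's theorem suffices. Otherwise $f$ has at most $2d$ critical points in $\C\setminus\{0\}$, so $f-t$ is square-free for some $t\in\{0,\dots,2d\}$. By Theorem~\ref{thm:main}, $4^e(f-t)$ is a sum of $r$ Hermitian squares over $\Zi$ for some $e=O(a)$. The integer $4^et$ is a sum of two. We add these decompositions and divide by $4^{a+e}$.
\end{proof}

\section{Conclusion and discussion}

A square-free non-negative trigonometric polynomial with Gaussian integer coefficients has an exact SOHS decomposition with a bounded number of squares and $O(d(\tau+\log2d))$ bits, however small its minimum is.

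Three questions remain. First, Proposition~\ref{prop:core} is proved by counting, and we do not know how to find a decomposition with a bounded number of squares in polynomial time. Second, our value of $r$ comes from the crude exponent in Proposition~\ref{prop:count}, and we do not know the least number of squares compatible with bitsize $O(\tau+\log2d)$. Third, we prove only a weaker bound for polynomials with multiple roots, which include those vanishing on $\uc$. The loss comes entirely from the bitsize of the square-free factor in Lemma~\ref{lm:height}, and we do not know whether it can be avoided.

\end{document}
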